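\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A\arabic{alemma}}
\numberwithin{equation}{section}

\title{Time-Varying Quantile VAR Models without Stability:\\ Bahadur Representation and Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao, Liu and Peng (2026) give a Bahadur representation, with an $o_P$ remainder, for time-varying quantile vector autoregressions whose roots stay strictly inside the unit circle. We extend it to the closed unit disc and give the remainder a rate. Provided that the smoothing bias is controlled, the roots may have any frequency and multiplicity, drift with the sample size, and reach or leave the circle during the sample.

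Let $n$ be the window length and $k$ the largest order of integration, and suppose that the innovations have light tails. For martingale differences and sufficiently short windows, the normalized remainder is of order $n^{-1/4}$ up to logarithms, uniformly in time. Without a restriction on the conditional mean, it is of order $n^{-1/(8k+4)}$. Both exponents are sharp for the expansion of the objective function, and that expansion can fail with any fixed explosive root. With one redundant lag, we obtain normal inference on quantile impulse responses that needs no knowledge of the persistence.

\medskip
\noindent\textit{Keywords}: Bahadur Representation; Impulse Response Analysis; Leverage; Time-Varying Persistence; Unit Roots

\noindent\textit{JEL Classification}: C14, C22, C32
\end{abstract}

\section{Introduction}

Quantile autoregressions describe how the past of a series affects its tails, and time-varying coefficients let that description change over a long sample. Gao, Liu and Peng (2026), henceforth GLP, combine the two in a time-varying quantile vector autoregression (TV-QVAR). Their Theorem 2.1 approximates the smoothed local-linear objective function by a quadratic form, uniformly in time, with an $o_P$ remainder. It assumes that the spectral radius is bounded away from one and that the local design matrices have deterministic limits. Both assumptions are doubtful for interest rates, credit spreads and variables in levels. This paper removes them.

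Two strands of the literature come closest. The first allows time variation but requires short memory: Zhou and Wu (2009), Wu and Zhou (2018) and Liu and Zhou (2023) obtain uniform Bahadur representations with rates for locally or piecewise locally stationary data. The second allows persistence but keeps the coefficients constant. Ling and McAleer (2004) derive a Bahadur representation for scalar autoregressions with unit roots of all types, and Koenker and Xiao (2004) and Lee (2016) study quantile inference with unit or near-unit roots. Time variation and persistence appear together in the scalar autoregression of Andrews and Li (2024) and the error-correction model of Gao, Peng and Yan (2025), but these papers concern the conditional mean. We know of no quantile Bahadur representation, with or without a rate, that lets the persistence itself change in this way.

A scalar case shows the difficulty.

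\begin{example}
Let $y_t=A(t/T)y_{t-1}+u_t$ with i.i.d.\ centered $u_t$, where $A$ is smooth, equals one on $[0,1/2]$ and lies in $(0,1)$ afterwards. The local second moment of $y_t$ is random and of order $T$ in the first half of the sample. It is of order one in the second half, and it passes through the intermediate orders near the midpoint. In the first half, moreover, $y_t$ is of order $\sqrt T$ but moves by only $\sqrt n$ over $n$ periods. The lag and the intercept are then almost collinear, a degeneracy of the kind found by Phillips, Li and Gao (2017).
\end{example}

We therefore normalize by the observed design matrix. The main task is then to prove that no observation carries much of the information in any direction. For constant non-explosive autoregressions, Lai and Wei (1983) show that the maximal leverage vanishes, and Ghai et al.\ (2020) prove a quantitative property of this kind under bounded adversarial noise. We need sharp rates, for moving coefficients and under kernel weights. The contributions are as follows.

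\begin{enumerate}
\item We bound the leverage of a time-varying VAR with roots in the closed unit disc (Proposition \ref{P1}). The roots need not be separated, and the cointegration rank may change.
\item We prove a uniform Bahadur representation with explicit remainder, for both the objective function and the estimator (Theorem \ref{T1}). With light-tailed martingale differences and sufficiently short windows, it has the exponent that Kiefer (1967) found for independent data. Theorem \ref{T2} gives matching lower bounds for the objective function. It shows that, without the martingale condition, the order of integration changes the exponent.
\item We derive feasible normal inference for quantile impulse responses that is valid across stable, near-unit and unit roots (Theorem \ref{T3}).
\end{enumerate}

Several tools are borrowed. Reproducing filters for linear recurrences are developed by Juditsky and Nemirovski (2009) and Ostrovskii (2024). The block small-ball argument follows Simchowitz et al.\ (2018), and the use of convexity follows Pollard (1991). For fixed designs, Wu (2007) expresses Bahadur remainders through standardized regressors. Lag augmentation is due to Toda and Yamamoto (1995) and, for local projections, to Montiel Olea and Plagborg-M{\o}ller (2021).

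Section \ref{S2} states the results and Section \ref{S3} concludes. Appendix A lists three preliminary lemmas, proves the main results, and then proves the lemmas.

We write $[T]=\{1,\dots,T\}$, $\gamma_t=t/T$ and $L=\log T$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\succeq$ is the semidefinite order. Positive constants $c,C$ are deterministic, do not depend on $T$, and may change between occurrences. The relation $a\lesssim b$ means $a\le Cb$, and $\asymp$ is its two-sided version. The abbreviation w.h.p.\ means with probability tending to one. Finally, $\psi_\tau(u)=\tau-\mathrm I(u<0)$ and $\rho_\tau(u)=u\psi_\tau(u)$.

\section{The Setup, Theory and Methodology}\label{S2}

Let $y_t\in\mathbb R^p$ be adapted to a filtration $(\mathcal F_t)$, and put $E_t=E[\,\cdot\mid\mathcal F_t]$. Let $x_t=\mathrm{vec}(y_t,\dots,y_{t-q+1})$ and $X_t=(1,x_t^\top)^\top$. For fixed $\ell\in[p]$, $\tau\in(0,1)$ and $h\ge1$, the model is
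\begin{equation}\label{model}
y_{\ell,t+h-1}=X_{t-1}^\top\beta(\gamma_t)+e_t,\qquad P(e_t\le0\mid\mathcal F_{t-1})=\tau,\qquad t\in[T].
\end{equation}
For $h=1$ this is one equation of the TV-QVAR. Since GLP estimate the equations separately, it suffices to treat one. For $h>1$ it is a quantile local projection. All coefficient functions and distributions may depend on $T$, so the results hold along arbitrary sequences of models that satisfy the assumptions.

We fit local polynomials of degree $s-1$, where $s=2$ gives the estimator of GLP. Throughout, the kernel $K\ge0$ vanishes outside $[-1,1]$, is Lipschitz on $[-1,1]$ and integrates to one. The bandwidth is $\delta\asymp T^{-\vartheta}$ with $0<\vartheta<1$, and $n=T\delta$. For $\gamma\in[0,1]$, let
\[
w_t=\frac{\gamma_t-\gamma}{\delta},\quad K_t=K(w_t),\quad W_t=(1,w_t,\dots,w_t^{s-1})^\top\otimes X_{t-1},\quad V_\gamma=\sum_tK_tW_tW_t^\top .
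\]
Unmarked sums and maxima over $t$ run over the window $\{t\in[T]:|w_t|\le1\}$. We write $\|v\|_\gamma^2=v^\top V_\gamma v$. The vector $v^x$ consists of the entries of $v$ that multiply lags in $v^\top W_t$, so it omits the $s$ intercept terms.

\subsection{Leverage in Place of a Stationary Approximation}

Define
\[
z_t=V_\gamma^{-1/2}W_t,\qquad \lambda_\gamma=\max_t\|z_t\|,\qquad \Lambda_\gamma=\sum_tK_t\|z_t\|^3 .
\]
Since $\sum_tK_tz_tz_t^\top=I$, H\"older's inequality gives $n^{-1/2}\lesssim\Lambda_\gamma\lesssim\lambda_\gamma$. To bound these quantities from above, suppose that
\begin{equation}\label{state}
y_t=\mu(\gamma_t)+\Phi(\gamma_t)x_{t-1}+u_t,\quad\text{that is,}\quad x_t=A(\gamma_t)x_{t-1}+B\{\mu(\gamma_t)+u_t\},
\end{equation}
for $t\in[T]$. Here $\mu$ and $\Phi$ are deterministic, $A$ is the companion matrix of $\Phi$, and $B=(I_p,0)^\top$.

\begin{assumption}\label{A1}
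\mbox{}
\begin{enumerate}
\item The functions $\mu,\Phi$ and their first $s$ derivatives are bounded by $C$. For some integer $k\ge1$, we have $\|A(\gamma)^j\|\le Cj^{k-1}$ for all $\gamma\in[0,1]$ and $1\le j\le n$.
\item There are deterministic $M=M_T\ge1$ and $\bar x=\bar x_T\ge1$ such that, w.h.p., $\max_{t\in[T]}\|u_t\|\le M$ and $\max_{0\le t\le T}\|X_t\|\le\bar x$. They satisfy $M^2\le n^{1-c}$ and $\sqrt n\,\delta^s\bar x\lesssim1$.
\item For some $\alpha\ge0$, $K(w)\ge c(1-|w|)^\alpha$ on $(-1,1)$. In addition, one of the following holds.
\begin{itemize}
\item[(A)] $\alpha=0$ and, w.h.p.,
\begin{equation}\label{excite}
\|v\|_\gamma^2\gtrsim n\|v^x\|^2\quad\text{for all } v \text{ and all }\gamma\in[2\delta,1].
\end{equation}
\item[(B)] $E_{t-1}u_t=0$, $E_{t-1}[u_tu_t^\top]\succeq cI$ and $E_{t-1}\|u_t\|^3\le C$.
\end{itemize}
\end{enumerate}
\end{assumption}

By Schur triangularization, the power bound in item 1 holds with $k=pq$ whenever the spectral radius is at most one. The smallest admissible $k$ plays the role of the largest order of integration. If the $\nu$th moments of $u_t$ are bounded, we may take $M=T^{1/\nu}L$. The condition on $M$ then reads $\vartheta<1-2/\nu$, as in GLP. The condition on $\bar x$ keeps the smoothing bias within the sampling error, as $\vartheta\ge1/5$ does in GLP. It is more demanding here because the bias is multiplied by the level of the series.

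In case (A), $\Phi$ may be the matrix of quantile coefficients and $u_t$ the vector of quantile errors. As in GLP, their conditional mean and serial dependence are unrestricted, and \eqref{excite} retains only the lower bound from their design condition. In case (B), $\Phi$ describes the conditional mean, and the Epanechnikov kernel is allowed with $\alpha=1$.

\begin{example}\label{Ex2}
Let $A(\gamma)=\Psi(\gamma)A^\circ(\gamma)\Psi(\gamma)^{-1}$, where $\|A^\circ(\gamma)\|\le1+C/T$ and $\Psi,\Psi^{-1}$ are bounded and Lipschitz. This covers seasonal, cyclical and local-to-unity roots, as well as a changing cointegration rank. All products $A(\gamma_t)\cdots A(\gamma_i)$ are bounded, and $k=1$. Under (B) with $\mu=0$ and $x_0=O_P(\sqrt T)$, Lemma \ref{L1}.2 shows that $\bar x=\sqrt TL$ is valid. The local-linear estimator then meets the condition on $\bar x$ for every $\vartheta>2/5$.
\end{example}

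Fix $\varepsilon\in(0,1/(k+1))$, and let $n_*=\min\{n,T^{1/(k+1)-\varepsilon}\}$.

\begin{proposition}\label{P1}
Under Assumption \ref{A1}, the following hold w.h.p.\ for all $\gamma\in[2\delta,1]$.
\begin{enumerate}
\item $V_\gamma\succeq T^{-C}I$.
\item In case (A), $\lambda_\gamma^2\le L^C(M^2/n)^{1/(2k+1)}$.
\item In case (B), $\lambda_\gamma^2\le L^C(n/n_*)^\alpha M^2/n_*$. If $\vartheta>k/(k+1)$, then \eqref{excite} holds and
\[
\lambda_\gamma\le L^CMn^{-1/2},\qquad \Lambda_\gamma\le L^C(n^{-1/2}+M^3n^{-3/2}).
\]
\end{enumerate}
\end{proposition}

The range of $\gamma$ includes the end of the sample. Its left endpoint allows the initial state to be arbitrary, subject only to the bound $\bar x$.

\subsection{Smoothing the Check Function}

For $m\in[1,\infty)$, let $\phi_m(w)=m\phi(mw)$, $\rho_{\tau,m}=\rho_\tau*\phi_m$ and $\psi_m=\psi_\tau*\phi_m$. The value $m=\infty$ means no smoothing.

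\begin{assumption}\label{A2}
The function $\phi$ is a symmetric, continuously differentiable density on $\mathbb R$ supported in $[-1,1]$. Model \eqref{model} holds, and $\beta$ and its first $s$ derivatives are bounded by $C$. Given $\mathcal F_{t-1}$, the error $e_t$ has a density $f_t\le C$ with $|f_t(w)-f_t(0)|\le C|w|$.
\end{assumption}

These are the density conditions of GLP. Put $f_{t,m}=\int f_t\phi_m$, with $f_{t,\infty}=f_t(0)$.

\begin{lemma}\label{smooth}
Under Assumption \ref{A2}, $\psi_m$ is nondecreasing. For $\mathcal F_{t-1}$-measurable $a,a'$:
\begin{enumerate}
\item the variable $|\psi_m(e_t-a)-\psi_m(e_t-a')|$ is at most $C\min\{1,m|a-a'|\}$, and its conditional mean is at most $C|a-a'|$;
\item $|E_{t-1}[\psi_m(e_t-a)-\psi_m(e_t)]+f_{t,m}a|\lesssim a^2$;
\item $|E_{t-1}\psi_m(e_t)|\lesssim m^{-2}$ and $|f_{t,m}-f_t(0)|\lesssim m^{-1}$.
\end{enumerate}
\end{lemma}

\subsection{Estimation}

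Let $\widehat\theta_\gamma$ be any minimizer of
\[
Q_\gamma(\theta)=\sum_tK_t\,\rho_{\tau,m}(y_{\ell,t+h-1}-W_t^\top\theta).
\]
Its target $\theta_\gamma$ stacks the vectors $\delta^j\beta^{(j)}(\gamma)/j!$ for $0\le j<s$. With $a_t(\theta)=W_t^\top\theta-X_{t-1}^\top\beta(\gamma_t)$, define
\begin{gather*}
H_\gamma=\sum_tK_tf_{t,m}W_tW_t^\top,\qquad S_\gamma=\sum_tK_tW_t\{\psi_m(e_t)-f_{t,m}a_t(\theta_\gamma)\},\\
\mathcal R_\gamma(\theta)=Q_\gamma(\theta)-\sum_tK_t\Big\{\rho_{\tau,m}(e_t)-\psi_m(e_t)a_t(\theta)+\tfrac12f_{t,m}a_t(\theta)^2\Big\}.
\end{gather*}
The second part of $S_\gamma$ carries the kernel bias. The quantity $\mathcal R_\gamma/n$ is the remainder in Theorem 2.1 of GLP, except that the quadratic term is not replaced by its limit, which need not exist here.

\begin{assumption}\label{A3}
We have $n^{1/4}\lesssim m\le\infty$. Also, w.h.p., $\sum_tK_tf_t(0)W_tW_t^\top\succeq cV_\gamma$ for all $\gamma$ under consideration.
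\end{assumption}

The matrix condition holds if $f_t(0)\ge c$. For their results on the estimator, GLP require $m/\sqrt n\to\infty$.

We first give an expansion that does not use \eqref{state} and holds for any adapted $X_t$. Let $b_\gamma=\sqrt L+\delta^s\|V_\gamma\|^{1/2}$ and
\[
\epsilon_\gamma(r)=(\kappa\Lambda_\gamma rL)^{1/2}+\kappa\lambda_\gamma L+\Lambda_\gamma r^2,\qquad\text{where }\kappa=\min\{1,m\lambda_\gamma r\}.
\]

\begin{proposition}\label{P2}
Let Assumption \ref{A2} hold and let $\Gamma\subset[0,1]$. Suppose that, w.h.p., $\max_{0\le t\le T}\|X_t\|\le T^C$ and $V_\gamma\succeq T^{-C}I$ on $\Gamma$.
\begin{enumerate}
\item W.h.p., for all $\gamma\in\Gamma$ and all $\theta$, we have $|\mathcal R_\gamma(\theta)|\lesssim r\epsilon_\gamma(r)$ with $r=\|\theta-\theta_\gamma\|_\gamma+b_\gamma$.
\item If also Assumption \ref{A3} holds and $\sup_\Gamma\lambda_\gamma b_\gamma\to_P0$, then w.h.p., for all $\gamma\in\Gamma$,
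\[
\|H_\gamma^{-1}S_\gamma\|_\gamma\lesssim b_\gamma,\qquad \|\widehat\theta_\gamma-\theta_\gamma-H_\gamma^{-1}S_\gamma\|_\gamma\lesssim\epsilon_\gamma(b_\gamma).
\]
\end{enumerate}
\end{proposition}

\begin{remark}
Consider the setting of GLP, with the local third moments $n^{-1}\sum_tK_t\|X_{t-1}\|^3$ uniformly bounded, a bound that their proof also uses. Then $V_\gamma\asymp nI$, $\Lambda_\gamma\asymp n^{-1/2}$, $b_\gamma\asymp\sqrt L$ and $\lambda_\gamma=O_P(T^{1/\nu}n^{-1/2})$. Their bandwidth condition gives $\lambda_\gamma b_\gamma\to_P0$. Hence $r\epsilon_\gamma(r)=o_P(r^2)$ for $r=o(\sqrt n)$, and part 1 recovers their approximation with a rate.
\end{remark}

Combining the two propositions gives the main result.

\begin{theorem}[Bahadur Representation]\label{T1}
Let Assumptions \ref{A1}--\ref{A3} hold, and put
\[
\varrho_T=\begin{cases}
(M^2/n)^{1/(8k+4)}&\text{in case (A)},\\
n^{-1/4}+Mn^{-1/2}&\text{in case (B) with }\vartheta>k/(k+1),\\
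\{(n/n_*)^\alpha M^2/n_*\}^{1/4}&\text{in case (B) with }\vartheta\le k/(k+1).
\end{cases}
\]
In the last case, assume that $\varrho_T\lesssim T^{-c}$. Then w.h.p., for all $\gamma\in[2\delta,1]$,
\[
\sup_{\|\theta-\theta_\gamma\|_\gamma\le L}|\mathcal R_\gamma(\theta)|\le L^C\varrho_T
\qquad\text{and}\qquad
\big\|V_\gamma^{1/2}(\widehat\theta_\gamma-\theta_\gamma-H_\gamma^{-1}S_\gamma)\big\|\le L^C\varrho_T .
\]
In the second case, both bounds may be multiplied by $\min\{1,mM/\sqrt n\}^{1/2}$.
\end{theorem}

For instance, take Example \ref{Ex2}, the local-linear Epanechnikov estimator of GLP, and $1/2<\vartheta<1-4/\nu$. The normalized remainder is at most $L^Cn^{-1/4}$. By \eqref{excite}, the remainder of every lag coefficient is at most $L^Cn^{-3/4}$. This holds simultaneously over stable periods, unit-root periods and the transitions between them. The last sentence of the theorem describes a gain from smoothing, known for independent data from Fernandes, Guerre and Horta (2021) and He et al.\ (2023).

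The next result shows that the first two exponents cannot be improved and that fixed explosive roots cannot be admitted.

\begin{theorem}\label{T2}
Let $p=2$, $\ell=h=1$, $\tau=\gamma=1/2$, $m=\infty$, and $K=1/2$ on $[-1,1]$. Let $y_{1,t}$ be i.i.d.\ uniform on $[-1,1]$ and independent of the process $(y_{2,t})$, and use the natural filtration. Write $\mathcal R^*=\sup\{|\mathcal R_\gamma(\theta)|:\|\theta-\theta_\gamma\|_\gamma\le1\}$.
\begin{enumerate}
\item If Assumption \ref{A1} holds in case (B) with $M\lesssim1$ and $\vartheta>k/(k+1)$, then $P(\mathcal R^*\ge cn^{-1/4})\ge c$ for large $T$.
\item For every $k\ge1$ and $\vartheta\ge1/(s+1)$, there is $(y_{2,t})$ such that Assumption \ref{A1} holds in case (A) with $M\lesssim1$ and $q=k$, and $P(\mathcal R^*\ge cn^{-1/(8k+4)})\ge c$ for large $T$.
\item Let $y_{2,t}=\rho y_{2,t-1}+\eta_t$, with fixed $\rho>1$, $y_{2,0}=0$, and $\eta_t$ i.i.d.\ uniform on $[-1,1]$. There is $\theta$ with $\|\theta-\theta_\gamma\|_\gamma^2\le L$ such that $\mathcal R_\gamma(\theta)/L\to_P-1/8$.
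\end{enumerate}
\end{theorem}

\subsection{Impulse Response Analysis}

At a unit root, quantile autoregression estimators are generally not asymptotically normal (Koenker and Xiao, 2004). We therefore include one more lag than \eqref{state} requires. Let $\beta_1(\gamma)\in\mathbb R^p$ be the coefficient of $y_{t-1}$ in \eqref{model}, and let $\widehat\beta_1(\gamma)$ be the matching block of $\widehat\theta_\gamma$. With the extra lag, \eqref{model} is the regression that GLP use for the horizon-$h$ response to the last ordered variable. That response is the last entry of $\beta_1(\gamma)$.

\begin{assumption}\label{A4}
Fix $\gamma\in(0,1)$.
\begin{enumerate}
\item Case (B) holds with $\vartheta>k/(k+1)$, and the last $p$ columns of $\Phi$ vanish. Moreover, $s=2$, $K$ is symmetric, $\sqrt n\,\delta^2\bar x\to0$ and $m/n^{1/4}\to\infty$.
\item $E_{t-2}[f_t(0)u_{t-1}]=0$. For a deterministic matrix $D$ with $cI\preceq D\preceq CI$,
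\[
\frac1n\sum_tK_tw_t^jf_t(0)u_{t-1}u_{t-1}^\top=\mathrm I(j=0)D+o_P(L^{-1/2}),\qquad j=0,1.
\]
\end{enumerate}
\end{assumption}

Item 2 involves only the innovations and the conditional densities. Let $\widehat\Omega$ be the diagonal block of $V_\gamma^{-1}$ belonging to $\beta_1$, and let
\[
\widehat f=\frac L{2n}\sum_tK_t\,\mathrm I\big(|y_{\ell,t+h-1}-W_t^\top\widehat\theta_\gamma|\le1/L\big).
\]

\begin{theorem}\label{T3}
Let Assumptions \ref{A1}--\ref{A3} and \ref{A4}.1 hold.
\begin{enumerate}
\item Under Assumption \ref{A4}.2,
\[
\sqrt n\{\widehat\beta_1(\gamma)-\beta_1(\gamma)\}=D^{-1}n^{-1/2}\sum_tK_tu_{t-1}\psi_\tau(e_t)+o_P(1).
\]
\item Suppose that $u_t$ is independent of $\mathcal F_{t-1}$ with covariance $\Sigma(\gamma_t)$, and that $f_t(0)=f(\gamma_t)\ge c$. Suppose also that $\Sigma$ and $f$ are deterministic and Lipschitz with constant $C$. Then Assumption \ref{A4}.2 holds, and
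\[
\widehat f\,\Big\{\tau(1-\tau)\,\widehat\Omega\int K^2\Big\}^{-1/2}\{\widehat\beta_1(\gamma)-\beta_1(\gamma)\}\to_DN(0,I_p).
\]
\end{enumerate}
\end{theorem}

The statistic needs no unit-root pretest and no long-run variance estimator. Unlike Theorem 2.4 of GLP, however, this result requires the $h$-step conditional quantile to be linear.

\section{Conclusion}\label{S3}

The Bahadur representation of the TV-QVAR extends to roots on the unit circle, because the autoregressive structure keeps the leverage small. Persistence leaves Kiefer's exponent unchanged for light-tailed martingale differences when $\vartheta>k/(k+1)$. Without the martingale condition, the worst-case exponent for the objective function is $1/(8k+4)$.

Our lower bounds concern the objective function and bounded innovations. We do not claim optimality of the logarithmic factors, the dependence on $M$, or the third rate in Theorem \ref{T1}. Misspecified multi-step projections with unit roots remain open.

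\section*{Appendix A}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{A1\quad Notations and Preliminary Lemmas}

Intervals of time indices consist of integers. We repeatedly use \emph{norm equivalence}, by which we mean the following consequence of finite dimensionality. For a polynomial of bounded degree and an interval of large length $N$, the maximum modulus on the interval, the root mean square on it, and the maximum modulus on its $CN$-neighborhood are comparable. The derivative on the interval is at most $C/N$ times that maximum.

\begin{alemma}\label{L1}
Fix $C_1>0$, and let $E_{t-1}\zeta_t=0$ for $t\in[T]$. Each statement below, with sums and maxima over $[T]$, holds outside an event of probability $O(T^{-C_1})$.
\begin{enumerate}
\item Let $\zeta_t$ be $\mathcal F_{t+h-1}$-measurable and $|\zeta_t|\le\bar\zeta_t$, where $\bar\zeta_t$ is $\mathcal F_{t-1}$-measurable. If $\max\bar\zeta_t\le T^{C_1}$, then
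\[
\Big|\sum\zeta_t\Big|\lesssim\Big(L\sum E_{t-1}\zeta_t^2\Big)^{1/2}+L\max\bar\zeta_t+T^{-C_1}.
\]
\item Let $\zeta_t$ be $\mathcal F_t$-measurable and $\mathcal V=\sum(\zeta_t^2+E_{t-1}\zeta_t^2)$. If $\mathcal V\le T^{C_1}$, then $(\sum\zeta_t)^2\lesssim L\mathcal V+T^{-C_1}$.
\end{enumerate}
\end{alemma}

In the next two lemmas, $\mathsf P(i)=(\mathsf P_0(i),\mathsf P_1(i)^\top)^\top$ is a polynomial in $i$ of degree less than $s$, with values in $\mathbb R\times\mathbb R^{pq}$. We write $Z_i=\mathsf P(i)^\top X_i$. The first lemma is deterministic. It bounds $Z_t$ by values on a chosen side of $t$ and by the response to nearby innovations.

\begin{alemma}\label{L2}
Let Assumptions \ref{A1}.1--\ref{A1}.2 hold, and fix $\varepsilon,C_1>0$. There is $C_0$ such that the following is true for large $T$ on the event in Assumption \ref{A1}.2. Let $N$ be an integer with
\[
T^\varepsilon\le N\le\min\{n/8,T^{1/(k+1)-\varepsilon}\},\quad\text{and put}\quad N_1=\lfloor N/L^3\rfloor,\quad R=\lceil C_0N_1L\rceil .
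\]
Let $\varsigma\in\{-1,1\}$. Put $\mathcal I=[t-R,t+R]$ if $\varsigma=1$ and $\mathcal I=[t-R,t]$ otherwise, and suppose that $\mathcal I\subset[0,T]$. Then there is a sequence $(d_i)_{i\in\mathcal I}$ with $d_{t-R}=0$ and
\begin{equation}\label{drec}
d_i=A(\gamma_{t-R})d_{i-1}+B(u_i+\Delta_id_{i-1}+\tilde u_i),\qquad\|\Delta_i\|\lesssim N/T,\quad\|\tilde u_i\|\lesssim n^{-1/2},
\end{equation}
such that, for every $\mathsf P$,
\begin{equation}\label{flat}
Z_t^2\lesssim\frac1{N_1}\sum_{N_1<j\le N}Z_{t+\varsigma j}^2+\{\mathsf P_1(t)^\top d_t\}^2+\frac1{N_1}\sum_{i\in\mathcal I}\{\mathsf P_1(i)^\top d_i\}^2+T^{-C_1}\max_{\mathcal I}\|\mathsf P\|^2 .
\end{equation}
\end{alemma}

\begin{alemma}\label{L3}
Let $\mathcal J\subset[R',T]$ be an interval of length $N$, where $1\le R'\lesssim N/L^2$. Let $G\succeq cI$ be deterministic, and let $\bar x\le T^C$. Suppose that, for each $i\in\mathcal J$ and each deterministic $b$ with $1/2\le b^\top Gb\le1$, we can write $b^\top x_i$ as an $\mathcal F_{i-R'}$-measurable variable plus a variable $\zeta$ satisfying
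\[
E_{i-R'}\zeta=0,\qquad E_{i-R'}\zeta^2\ge c,\qquad E_{i-R'}|\zeta|^3\le C .
\]
Then, outside an event of probability $O(e^{-cL^2})$, the bound $\max_{\mathcal J}\|X_i\|\le\bar x$ implies that
\[
\sum_{i\in\mathcal J}Z_i^2\gtrsim N\max_{\mathcal J}\mathsf P_1^\top G\mathsf P_1\quad\text{for every }\mathsf P.
\]
\end{alemma}

\subsection*{A2\quad Proofs of the Main Results}

\begin{proof}[Proof of Proposition \ref{P1}]
Decreasing $\varepsilon$ strengthens the claim, so we may take it small. Let $N=\lfloor(n/M^2)^{1/(2k+1)}\rfloor$ in case (A) and $N=\lfloor n_*/8\rfloor$ in case (B). Both choices are admissible in Lemma \ref{L2}, which we use with $C_1=\alpha+4s+1$. We work on the event in Assumption \ref{A1}.2.

Given $\gamma\in[2\delta,1]$ and $v$, define $\mathsf P$ by $Z_i=v^\top W_{i+1}$. Let $t+1$ belong to the window, so that $t\ge n-1$. Set $\varsigma=1$ if $w_{t+1}\le-1/2$ and $\varsigma=-1$ otherwise. For $1\le j\le2N\le n/4$, the time $t+1+\varsigma j$ is in the window and
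\begin{equation}\label{weight}
K_{t+1+\varsigma j}\gtrsim(j/n)^\alpha .
\end{equation}
Also, $\mathcal I\subset[0,T]$, and on $\mathcal I$ we have $\|\mathsf P\|\lesssim\|v\|$ and $\|\mathsf P_1\|\lesssim\|v^x\|$. Finally, $\|z_{t+1}\|=\sup_v|Z_t|/\|v\|_\gamma$.

\smallskip
\emph{Step 1: a lower bound for $\|v\|_\gamma$ in case (B).} For $t_*\in[0,T]$ with $|t_*-t|\le9N$, put
\[
A_*=A(\gamma_{t_*}),\qquad G=\sum_{0\le j<2R}A_*^jB(A_*^jB)^\top .
\]
The matrix $(B,A_*B,\dots,A_*^{q-1}B)$ is bounded and block triangular, with identity diagonal blocks. Together with Assumption \ref{A1}.1, this gives $cI\preceq G\preceq CR^{2k-1}I$.

We apply Lemma \ref{L3} with $R'=2R$ and $\mathcal J=\{t+\varsigma j:N<j\le2N\}$. Fix $i\in\mathcal J$ and $b$. Let $\Pi_0=I$, $\Pi_j=A(\gamma_i)\cdots A(\gamma_{i-j+1})$ and $g_j=b^\top\Pi_jB$. By \eqref{state}, we may take $\zeta=\sum_{j<2R}g_ju_{i-j}$. Telescoping gives
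\[
\Pi_j-A_*^j=\sum_{l<j}\Pi_lB\{\Phi(\gamma_{i-l})-\Phi(\gamma_{t_*})\}A_*^{j-1-l}.
\]
By Young's convolution inequality, the $\ell^2$ distance between $(g_j)_{j<2R}$ and $(b^\top A_*^jB)_{j<2R}$ is at most $CNR^k/T=o(1)$ times the $\ell^2$ norm of $(g_j)$. Hence $\sum_j\|g_j\|^2\asymp b^\top Gb$. Condition (B) gives the lower bound for the second moment of $\zeta$. Burkholder's and Minkowski's inequalities give the upper bound for the third moment.

Take a union bound over $(t_*,\mathcal J)$, and use \eqref{weight} and norm equivalence. W.h.p., for all $\gamma,t,t_*,v$,
\begin{equation}\label{gram}
\max_{\mathcal I\cup\mathcal J}\mathsf P_1^\top G\mathsf P_1\lesssim N^{-1}(n/N)^\alpha\|v\|_\gamma^2 .
\end{equation}
Rescaling the polynomial gives $\max_{\mathcal J}\|\mathsf P_1\|\gtrsim(N/n)^{s-1}\|v^x\|$. Therefore
\[
\|v\|_\gamma^2\gtrsim N(N/n)^{\alpha+2s-2}\|v^x\|^2 .
\]
If $\vartheta>k/(k+1)$, then $N=\lfloor n/8\rfloor$ for small $\varepsilon$, and \eqref{excite} follows.

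\smallskip
\emph{Step 2: part 1.} In both cases we now have $\|v^x\|^2\lesssim T^{\alpha+2s}\|v\|_\gamma^2$. Let $v^0$ collect the intercept entries of $v$. Norm equivalence on $-3/4\le w_t\le-1/4$ gives $n\|v^0\|^2\lesssim\|v\|_\gamma^2+n\bar x^2\|v^x\|^2$. Since $\bar x\lesssim T^s$, we obtain $\|v\|^2\lesssim T^{\alpha+4s}\|v\|_\gamma^2$, which proves part 1.

It also shows that the last term of \eqref{flat} is at most $CT^{-1}\|v\|_\gamma^2$. By \eqref{weight}, the first term is at most $L^CN^{-1}(n/N)^\alpha\|v\|_\gamma^2$. It remains to bound the two terms containing $d_i$.

\smallskip
\emph{Step 3: case (A).} Solving \eqref{drec} gives $\max\|d_i\|\lesssim R^k\{M+(N/T)\max\|d_i\|\}$. Since $NR^k/T\to0$, it follows that $\max\|d_i\|\lesssim R^kM$. By \eqref{flat} and \eqref{excite},
\[
\|z_{t+1}\|^2\le L^C(N^{-1}+N^{2k}M^2/n).
\]
Our choice of $N$ gives part 2.

\smallskip
\emph{Step 4: case (B).} Let $\pi_j=\|G^{-1/2}A_*^jB\|_F^2$, so that $\sum_{j<2R}\pi_j=pq$. For $i\in\mathcal I$, put
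\[
\xi_i=\sum_{0\le j<i-t+R}G^{-1/2}A_*^jBu_{i-j},\qquad\tilde d_i=G^{-1/2}d_i .
\]
Apply Lemma \ref{L1}.2 to each coordinate, with a union bound over $(t_*,t,i)$. W.h.p.,
\[
\|\xi_i\|^2\lesssim L\Big(1+\sum_{0\le j<i-t+R}\pi_j\|u_{i-j}\|^2\Big).
\]
Two companion matrices differ by $B$ times the difference of their coefficient blocks. Hence \eqref{drec} also holds with $A_*$ in place of $A(\gamma_{t-R})$, after changing $\Delta_i$ by $O(N/T)$. Solving it and using Cauchy--Schwarz gives
\[
\|\tilde d_i-\xi_i\|^2\lesssim\frac Rn+\frac{N^2R^{2k-1}}{T^2}\sum_{l\in\mathcal I}\|\tilde d_l\|^2\lesssim1+\frac{T^{-\varepsilon}}R\sum_{l\in\mathcal I}\|\tilde d_l\|^2 .
\]
Sum over $i$ and absorb the last term. Then use the inequality again at $i=t$. With $u_i=0$ outside $[T]$, we obtain
\[
\|\tilde d_t\|^2+\frac1R\sum_{i\in\mathcal I}\|\tilde d_i\|^2\lesssim LU_t,\qquad U_t=1+\sum_{j<R}\pi_j\|u_{t-j}\|^2+\frac1R\sum_{|i-t|\le R}\|u_i\|^2 .
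\]
Now $(\mathsf P_1^\top d_i)^2\le(\mathsf P_1^\top G\mathsf P_1)\|\tilde d_i\|^2$, so \eqref{flat} and \eqref{gram} imply
\begin{equation}\label{point}
\|z_{t+1}\|^2\le L^C(n/N)^\alpha U_t/N .
\end{equation}
Since $U_t\lesssim M^2$, the bounds on $\lambda_\gamma$ follow.

If $\vartheta>k/(k+1)$, we may use $t_*=\lfloor T\gamma\rfloor$ throughout the window. The weights $\pi_j$ then do not depend on $t$. Jensen's inequality and \eqref{point} give
\[
\Lambda_\gamma\le L^Cn^{-3/2}\Big(n+\sum_{|i-T\gamma|\le2n}\|u_i\|^3\Big).
\]
The variables $\|u_i\|^3\mathrm I(\|u_i\|\le M)$ are bounded by $M^3$, with conditional mean $O(1)$ and conditional variance $O(M^3)$. By Lemma \ref{L1}.1, w.h.p.\ the last sum is $O(n+LM^3)$ for every window. This completes part 3.
\end{proof}

\begin{proof}[Proof of Lemma \ref{smooth}]
Let $F$ be the distribution function with density $\tilde f=f_t*\phi_m$, where $\tilde f=f_t$ if $m=\infty$. Then $E_{t-1}\psi_m(e_t-a)=\tau-F(a)$. Part 1 follows from monotonicity, $\tilde f\le C$ and $\psi_m'=\phi_m\lesssim m$. Part 3 follows from the symmetry of $\phi$ and $|f_t(w)-f_t(0)|\lesssim|w|$.

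For part 2, it suffices to show that $|\tilde f(a)-\tilde f(0)|\lesssim|a|$. If $|a|\ge1/m$, both values are within $C|a|$ of $f_t(0)$. Otherwise, write the difference as
\[
\int\{f_t(w)-f_t(0)\}\{\phi_m(w-a)-\phi_m(w)\}\,dw .
\]
The first factor is $O(1/m)$ on the support of the second, whose $L^1$ norm is $O(m|a|)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P2}]
We drop the index $\gamma$ where possible and write $a_t=a_t(\theta)$. Taylor's theorem gives $|a_t(\theta_\gamma)|\lesssim\delta^s\|W_t\|\le\delta^s\|V\|^{1/2}\|z_t\|$. Hence $|a_t|\lesssim r\|z_t\|$. Define
\[
\Xi(\theta)=\sum_tK_tW_t\{\psi_m(e_t-a_t)-\psi_m(e_t)+f_{t,m}a_t\}.
\]
We claim that w.h.p., for all $\gamma$ and $\theta$,
\begin{equation}\label{three}
\begin{gathered}
|\mathcal R(\theta)|\lesssim r\epsilon(r),\qquad\|V^{-1/2}\Xi(\theta)\|\lesssim\epsilon(r),\\
\|V^{-1/2}S\|\lesssim b+\lambda L+\sqrt n\,m^{-2}.
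\end{gathered}
\end{equation}
If $r\ge\sqrt n$, the first two bounds follow directly from $|\psi_m|\le1$. Indeed, their left sides are $O(r^2)$ and $O(r)$, while $\Lambda r\gtrsim1$. We may therefore restrict attention to $\|\theta\|\le T^C$.

\smallskip
\emph{Fixed arguments.} Fix a deterministic triple $(\gamma,\theta,v)$ with $\|v\|=1$. We apply Lemma \ref{L1}.1 with the predictable weights $K_tv^\top W_t$ and only afterwards divide by the random number $\|v\|_\gamma\ge T^{-C}$. The ratios $c_t=v^\top W_t/\|v\|_\gamma$ satisfy $|c_t|\le\|z_t\|$ and $\sum_tK_tc_t^2=1$. For large $C_1$, the additive term in that lemma is negligible, since $\epsilon(r)\gtrsim n^{-1/2}$.

By Lemma \ref{smooth}, the centered summands of $v^\top\Xi/\|v\|_\gamma$ have bounds $O(\kappa\lambda)$ and total conditional variance $O(\kappa\Lambda r)$. The conditional means add up to $O(\Lambda r^2)$. This gives the second bound in direction $v$. Next,
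\[
\mathcal R(\theta)=\sum_tK_t\Big[\int_0^{a_t}\{\psi_m(e_t)-\psi_m(e_t-x)\}\,dx-\tfrac12f_{t,m}a_t^2\Big].
\]
The corresponding three quantities are $O(\kappa\lambda r)$, $O(\kappa\Lambda r^3)$ and $O(\Lambda r^3)$, which gives the first bound. For $v^\top S/\|v\|_\gamma$ they are $O(\lambda)$, $O(1)$ and $O(b+\sqrt n\,m^{-2})$, which gives the third.

\smallskip
\emph{Uniformity.} There are at most $T^2$ different windows. For each, choose a deterministic net of the triples $(\gamma,\theta,v)$ with $\gamma\in\Gamma$ having that window. The total cardinality is polynomial in $T$ when the mesh is a negative power of $T$. The preceding bounds hold on all these nets by a union bound.

Let $\eta=T^{-C_2}$ with $C_2$ large. By the polynomial bounds on $X_t$ and $V^{-1}$, a fine enough mesh ensures that passing to the nearest net point changes $K_t,c_t,a_t,\lambda,\Lambda,b,r$ by at most $\eta$. Then $\epsilon(r)$ changes by a bounded factor, and $\mathcal R$ and $v^\top S/\|v\|_\gamma$ change negligibly.

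The only remaining change is that of $\psi_m(e_t-a_t)$ in $\Xi$. By monotonicity it is at most
\[
\omega_t=\psi_m(e_t-a_t+\eta)-\psi_m(e_t-a_t-\eta),
\]
evaluated at the net point. Here $0\le\omega_t\lesssim\min\{1,m\eta\}\le\kappa$ and $E_{t-1}\omega_t\lesssim\eta$. Lemma \ref{L1}.1 gives, at all net points,
\[
\sum_tK_t|c_t|\omega_t\lesssim\sqrt n\,\eta+(L\eta)^{1/2}+\kappa\lambda L+T^{-1}\lesssim\epsilon(r).
\]
This proves \eqref{three}, and hence part 1.

\smallskip
\emph{The minimizer.} Assumption \ref{A3} and Lemma \ref{smooth}.3 give $H\asymp V$. Since $b\ge\sqrt L$ and $\lambda b\to_P0$, we have $\lambda L=o_P(b)$ and $\epsilon(b)=o_P(b)$ uniformly in $\gamma$. Thus $\tilde\theta=\theta_\gamma+H^{-1}S$ satisfies $\|\tilde\theta-\theta_\gamma\|_\gamma\lesssim b$. A subgradient of the convex function $Q$ is
\[
g(\theta)=-\sum_tK_tW_t\psi_m(e_t-a_t)=H(\theta-\tilde\theta)-\Xi(\theta).
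\]
On the ball $\|\theta-\tilde\theta\|_\gamma\le b$, \eqref{three} gives $\|V^{-1/2}\Xi(\theta)\|\le C\epsilon(b)$. For a large constant $C_3$, it follows that $(\theta-\tilde\theta)^\top g(\theta)>0$ on the sphere $\|\theta-\tilde\theta\|_\gamma=C_3\epsilon(b)$. By convexity, $Q$ increases strictly along every ray from $\tilde\theta$ beyond this sphere. Minimizers therefore exist and lie within it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Since $\|V_\gamma\|\lesssim n\bar x^2$, we have $b_\gamma\asymp\sqrt L$. Proposition \ref{P1} gives $\lambda_\gamma\le T^{-c}$, so both parts of Proposition \ref{P2} apply. It remains to bound $\epsilon_\gamma(r)$ for $r\lesssim L$.

In the first and third cases, use $\epsilon_\gamma(r)\le L^C\lambda_\gamma^{1/2}$. In the second, let $\lambda_0=M/\sqrt n$ and $\kappa_0=\min\{1,m\lambda_0\}$, and note that $\kappa_0\ge\lambda_0\ge n^{-1/2}$. Then
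\[
\epsilon_\gamma(r)\le L^C\{\kappa_0^{1/2}(n^{-1/4}+\lambda_0^{3/2})+\kappa_0\lambda_0+n^{-1/2}+\lambda_0^3\}\lesssim L^C\kappa_0^{1/2}(n^{-1/4}+\lambda_0).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Here $\theta_\gamma=0$, $e_t=y_{1,t}$ and $f_t(0)=1/2$. Choose $\theta^\circ$ so that
\[
a_t=a_t(\theta^\circ)=y_{2,t-1}\Big/\Big(\sum_ty_{2,t-1}^2\Big)^{1/2}.
\]
Then $\sum_ta_t^2=1$, $\|\theta^\circ\|_\gamma^2=1/2$ and
\begin{equation}\label{exact}
\mathcal R_\gamma(\theta^\circ)=\frac12\sum_t\Big\{|a_t-e_t|\,\mathrm I(e_t\text{ lies between }0\text{ and }a_t)-\frac{a_t^2}4\Big\}.
\end{equation}
Given $(y_{2,t})$, the summands are independent and centered. Their variances are $|a_t|^3/6-a_t^4/16\asymp|a_t|^3$, and their fourth moments are $O(|a_t|^5)$. Put $\sigma^2=\sum_t|a_t|^3$. If $\max_t|a_t|\lesssim\sigma$, the conditional fourth moment of \eqref{exact} is $O(\sigma^4)$. The Paley--Zygmund inequality then gives $|\mathcal R_\gamma(\theta^\circ)|\ge c\sigma$ with conditional probability at least $c$.

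(1). H\"older's inequality gives $\sigma\gtrsim n^{-1/4}$. Proposition \ref{P1} gives $\max_t|a_t|\le\lambda_\gamma\le L^Cn^{-1/2}$ w.h.p., so the preceding bound applies.

(2). Let $N=n^{1/(2k+1)}$ and $y_{2,t}=\eta_t+N^k\varphi\{(t-T/2)/N\}$. Here $\eta_t$ is i.i.d.\ uniform on $[-1,1]$, and $\varphi\ne0$ is smooth and supported in $[-1,1]$. In \eqref{state}, take $u_{1,t}=y_{1,t}$ and let $u_{2,t}$ be the $k$th difference of $y_{2,t}$. Then $u_t$ is bounded and $\|A^j\|\lesssim j^{k-1}$. Also $\bar x\asymp N^k\le\sqrt n$, so $\sqrt n\,\delta^s\bar x\lesssim n\delta^s\lesssim1$.

The vector $x_i$ is independent of $\mathcal F_{i-q}$ and has independent, shifted uniform coordinates. Lemma \ref{L3}, with $G=I$, $R'=q$ and the intervals $-3/4\le w_{i+1}\le-1/4$, therefore proves \eqref{excite}. Finally, $\sum_ty_{2,t-1}^2\asymp n$. Thus $\max_t|a_t|\lesssim N^{-1/2}$, and $|a_t|\gtrsim N^{-1/2}$ for at least $cN$ indices. It follows that $\sigma\gtrsim N^{-1/4}=n^{-1/(8k+4)}$.

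(3). Almost surely, $\rho^{-t}y_{2,t}$ converges to $\sum_{i\ge1}\rho^{-i}\eta_i$, which has a density and so is nonzero. Hence $\sum_t|a_t|=O(1)$. For $\theta=\sqrt L\theta^\circ$, formula \eqref{exact} holds with $\sqrt La_t$ in place of $a_t$. It gives $\mathcal R_\gamma(\theta)=O(\sqrt L)-L/8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
(1). Fix $\iota\in\mathbb R^p$, and let $\tilde\iota$ be its embedding in the block of $\theta$ belonging to $\beta_1$. Put $g=D^{-1}\iota/n$. Let $\bar\mu_t$ and $\bar\Phi_t$ be the first-order Taylor polynomials of $\mu$ and $\Phi$ about $\gamma$, evaluated at $\gamma_{t-1}$. They are affine in $w_t$, and $\bar\Phi_tx_{t-2}$ involves only $y_{t-2},\dots,y_{t-q}$. There is therefore a deterministic $v_*$ with
\begin{equation}\label{vstar}
v_*^\top W_t=g^\top(y_{t-1}-\bar\mu_t-\bar\Phi_tx_{t-2})=g^\top u_{t-1}+o(n^{-3/2})
\end{equation}
w.h.p., uniformly over the window. In particular, $\|v_*\|_\gamma=O_P(n^{-1/2})$. We show that
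\begin{equation}\label{orth}
\|V_\gamma^{-1/2}(H_\gamma v_*-\tilde\iota)\|=o_P\{(nL)^{-1/2}\}.
\end{equation}

Let $\|v\|_\gamma=1$, and let $v_0,v_1$ be the blocks of $v$ multiplying $y_{t-1}$ and $w_ty_{t-1}$. By \eqref{excite}, both are $O(n^{-1/2})$. Write
\[
v^\top W_t=(v_0+w_tv_1)^\top u_{t-1}+v^\top\overline W_t .
\]
By \eqref{state}, $\overline W_t$ is $\mathcal F_{t-2}$-measurable. The display also gives $\sum_tK_t(v^\top\overline W_t)^2=O_P(1)$ uniformly in $v$. By \eqref{vstar}, Lemma \ref{smooth}.3 and Cauchy--Schwarz,
\[
v^\top H_\gamma v_*=\sum_tK_tf_t(0)(v^\top W_t)u_{t-1}^\top g+O_P(n^{-1/2}m^{-1}+n^{-1}).
\]
By Assumption \ref{A4}.2, the part of this sum containing $v_0+w_tv_1$ equals $v_0^\top\iota+o_P\{(nL)^{-1/2}\}$. For deterministic $v$, the part containing $\overline W_t$ is a martingale sum. Apply Lemma \ref{L1}.2 on a fine net of Euclidean unit vectors and then normalize, as in the proof of Proposition \ref{P2}. This part is $O_P(\sqrt LM/n)$ uniformly over $\|v\|_\gamma=1$. Since $M^2\le n^{1-c}$, \eqref{orth} follows.

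By \eqref{excite}, $\|V_\gamma^{-1/2}\tilde\iota\|\lesssim n^{-1/2}$. Theorem \ref{T1}, \eqref{orth} and $\|H_\gamma^{-1}S_\gamma\|_\gamma\lesssim\sqrt L$ now yield
\[
\iota^\top\{\widehat\beta_1(\gamma)-\beta_1(\gamma)\}=v_*^\top S_\gamma+o_P(n^{-1/2}).
\]
The bias part of $v_*^\top S_\gamma$ is at most $C\|v_*\|_\gamma\sqrt n\,\delta^2\bar x=o_P(n^{-1/2})$. The error in \eqref{vstar} contributes $o(n^{-1/2})$. Finally, $\psi_m(e_t)-\psi_\tau(e_t)$ has conditional mean $O(m^{-2})$ and conditional second moment $O(m^{-1})$. Splitting $t$ modulo $h$ shows that replacing $\psi_m$ by $\psi_\tau$ costs $O_P\{m^{-2}+(nm)^{-1/2}\}=o_P(n^{-1/2})$.

\smallskip
(2). The matrices $u_tu_t^\top$ are independent with bounded moments of order $3/2$. Their centered weighted averages are thus $O_P(n^{-1/3})$, and Assumption \ref{A4}.2 holds with $D=f(\gamma)\Sigma(\gamma)$.

By \eqref{state}, $e_t$ is a deterministic linear combination of $u_t,\dots,u_{t+h-1}$ plus an $\mathcal F_{t-1}$-measurable term. As the density is positive near zero, \eqref{model} forces that term to be minus the unique $\tau$-quantile of the combination. It is therefore deterministic.

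Consequently, the vectors $u_{t-1}\psi_\tau(e_t)$ are $h$-dependent and centered, with bounded third moments and covariance $\tau(1-\tau)\Sigma(\gamma_{t-1})$. They are uncorrelated, since $u_{t-1}$ is centered and independent of $e_t$ and all later vectors jointly. A centered $h$-dependent array with bounded third moments, whose normalized sums have a positive limiting variance, satisfies the central limit theorem (Berk, 1973). By the Cram\'er--Wold device,
\[
f(\gamma)\Sigma(\gamma)^{1/2}\sqrt n\{\widehat\beta_1(\gamma)-\beta_1(\gamma)\}\to_DN\Big(0,\ \tau(1-\tau)I_p\int K^2\Big).
\]

The proof of \eqref{orth} also applies with $1,V_\gamma,\Sigma(\gamma)$ in place of the densities, $H_\gamma$ and $D$. The block of $v_*$ belonging to $\beta_1$ is then $\Sigma(\gamma)^{-1}\iota/n$, so $n\widehat\Omega=\Sigma(\gamma)^{-1}+o_P(1)$. Finally, $\max_t|a_t(\widehat\theta_\gamma)|\le C\lambda_\gamma\sqrt L\le L^{-2}$ w.h.p. Hence $\widehat f$ lies between the two quantities
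\[
\frac L{2n}\sum_tK_t\,\mathrm I(|e_t|\le L^{-1}\pm L^{-2}).
\]
Each has mean $f(\gamma)+o(1)$ and variance $O(L^2/n)$. Slutsky's lemma completes the proof.
\end{proof}

\subsection*{A3\quad Proofs of the Preliminary Lemmas}

\begin{proof}[Proof of Lemma \ref{L1}]
We use two inequalities for martingale differences. If $|\zeta_t|\le b$, Freedman (1975) gives
\[
P\Big(\Big|\sum\zeta_t\Big|\ge x,\ \sum E_{t-1}\zeta_t^2\le y\Big)\le2\exp\{-x^2/(2y+2bx)\}.
\]
For square-integrable differences, Bercu and Touati (2008, Theorem 2.1) give
\[
P\Big(\Big|\sum\zeta_t\Big|\ge x,\ \mathcal V\le y\Big)\le2\exp\{-x^2/(2y)\}.
\]

(1). Each residue class of $t$ modulo $h$ is a martingale difference sequence. Apply the first inequality to $\zeta_t\mathrm I(\bar\zeta_t\le b)$ with $x=C(\sqrt{Ly}+Lb)$. Take a union bound over the $O(L^2)$ pairs of powers of two $b,y\in[T^{-2C_1-2},T^{2C_1+2}]$. Then select the smallest values dominating $\max\bar\zeta_t$ and $\sum E_{t-1}\zeta_t^2$.

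(2). Apply the second inequality to $\zeta_t\mathrm I(E_{t-1}\zeta_t^2\le T^{C_1})$, with $x=C\sqrt{Ly}$ and the same values of $y$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L2}]
\emph{Step 1: separating the innovations.} Put $t_0=t-R$ and $A_0=A(\gamma_{t_0})$. Let $\bar\mu_i$ and $\Phi(\gamma_{t_0})+\Delta_i$ be the Taylor polynomials of degree $s-1$ of $\mu$ and $\Phi$ about $\gamma_{t_0}$, evaluated at $i/T$. They are polynomials in $i$, and $\|\Delta_i\|\lesssim R/T$ on $\mathcal I$. For all $i>t_0$ and $j\ge1$, define
\begin{align*}
g_i^0&=A_0g_{i-1}^0+B\bar\mu_i,& g_{t_0}^0&=x_{t_0},\\
g_i^j&=A_0g_{i-1}^j+B\Delta_ig_{i-1}^{j-1},& g_{t_0}^j&=0 .
\end{align*}
Since $\sum_{l\le2R}\|A_0^l\|\lesssim R^k$, induction gives
\[
\max_{i\in\mathcal I}\|g_i^j\|\le(CR^{k+1}/T)^j\,CR^k\bar x .
\]
We have $R^{k+1}/T\le T^{-\varepsilon}$ and $\bar x\lesssim T^s$. Hence there is $J$, independent of $T$, with $\max_{\mathcal I}\|g^J_i\|\le n^{-1/2}$. Put $g=\sum_{j=0}^Jg^j$ and $d=x-g$. Subtracting the recursion for $g$ from \eqref{state} gives \eqref{drec}, with
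\[
\tilde u_i=\Delta_ig_{i-1}^J+O\{(R/T)^s\bar x\}=O(n^{-1/2}).
\]

\smallskip
\emph{Step 2: a recurrence of bounded order.} Let $\mathsf E$ be the forward shift and $\chi(\omega)=(\omega-1)\det(\omega I-A_0)$. Let $\mathcal G_j$ be the space of sequences on $[t_0,\infty)$ annihilated by $\chi(\mathsf E)^j$. Constants belong to $\mathcal G_1$. Moreover, we have two closure properties.
\begin{itemize}
\item If $(a_i)\in\mathcal G_j$, then $(ia_i)\in\mathcal G_{j+1}$. This follows from $F(\mathsf E)(ia_i)=iF(\mathsf E)a_i+\mathsf EF'(\mathsf E)a_i$ with $F=\chi^{j+1}$.
\item If $(\mathsf E-A_0)a\in\mathcal G_j$, then $a\in\mathcal G_{j+1}$. This follows by applying the adjugate of $\mathsf E-A_0$.
\end{itemize}
Applying them finitely many times shows that $\tilde Z_i=\mathsf P_0(i)+\mathsf P_1(i)^\top g_i$ belongs to $\mathcal G_{j_0}$, where $j_0$ depends only on $J$ and $s$.

Let $\omega_1,\dots,\omega_{D_0}$ be the roots of $\chi^{j_0}$, with multiplicity. Assumption \ref{A1}.1 gives $|\omega_l|^{\lfloor n\rfloor}\lesssim n^{k-1}$. Since $N_1\le n/L^3$, it follows that $|\omega_l|^j\lesssim1$ for $0\le j\le2N_1$.

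\smallskip
\emph{Step 3: the filter.} Call $\omega_l$ slow if $|\omega_l|\ge e^{-1/N_1}$, and fast otherwise. With $R_1=\lfloor R/D_0\rfloor\ge2N_1$, define
\[
F_l(\omega)=\begin{cases}
1-N_1^{-1}\sum_{N_1<j\le2N_1}(\omega/\omega_l)^{\varsigma j},&\omega_l\text{ slow},\\
1-(\omega_l/\omega)^{R_1},&\omega_l\text{ fast},
\end{cases}
\qquad F=\prod_{l=1}^{D_0}F_l .
\]
Each $\omega^{R_1}F_l(\omega)$ is a polynomial vanishing at $\omega_l$, including when $\omega_l=0$. Thus $\omega^RF(\omega)$ is a polynomial multiple of $\chi^{j_0}$, and $(F(\mathsf E)\tilde Z)_t=0$. This identity involves only times in $\mathcal I$.

The nonconstant coefficients of a slow factor are $O(1/N_1)$, and their $\ell^1$ norm is $O(1)$. By Young's inequality, the product of the slow factors is
\[
1-\sum_{N_1<j\le2D_0N_1}c_j\omega^{\varsigma j},\qquad|c_j|\lesssim1/N_1 .
\]
The product of the fast factors differs from one by coefficients of $\ell^1$ norm $O(e^{-R_1/N_1})=O(T^{-C_0/D_0})$. By Cauchy--Schwarz,
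\[
\tilde Z_t^2\lesssim\frac1{N_1}\sum_{N_1<j\le2D_0N_1}\tilde Z_{t+\varsigma j}^2+T^{-2C_0/D_0}\max_{i\in\mathcal I}\tilde Z_i^2 .
\]
Substitute $\tilde Z_i=Z_i-\mathsf P_1(i)^\top d_i$, and use $|Z_i|\le\bar x\|\mathsf P(i)\|$ and $2D_0N_1\le R\le N$. For large $C_0$, this is \eqref{flat}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L3}]
By homogeneity, assume that $\max_{\mathcal J}\mathsf P_1^\top G\mathsf P_1=1$. Then $\|\mathsf P_1\|\lesssim1$ on $\mathcal J$. If $\max_{\mathcal J}|\mathsf P_0|$ exceeds a large multiple of $\bar x$, norm equivalence already gives $\sum_{\mathcal J}Z_i^2\gtrsim N$. The remaining polynomials have a deterministic $(T\bar x)^{-1}$-net of size $T^C$ in the maximum norm on $\mathcal J$. Passing to the net changes each $Z_i$ by at most $1/T$, so it suffices to consider net points.

Fix one. By norm equivalence, $\mathsf P_1^\top G\mathsf P_1\ge1/2$ on a subinterval of length at least $cN$. For $i$ in that subinterval, write $Z_i=g+\zeta$ with $g$ measurable for $\mathcal F_{i-R'}$. Then
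\[
E_{i-R'}Z_i^2\ge g^2+c,\qquad E_{i-R'}|Z_i|^3\lesssim|g|^3+1\lesssim(E_{i-R'}Z_i^2)^{3/2}.
\]
The Paley--Zygmund inequality gives $P(Z_i^2\ge c\mid\mathcal F_{i-R'})\ge c$.

Split the subinterval into residue classes modulo $R'$. Each has at least $cL^2$ elements. By Azuma's inequality, $Z_i^2\ge c$ for a fixed positive fraction of a class, except with probability $e^{-cL^2}$. A union bound over the classes and the net completes the proof.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrews, D. W. K. and Li, M. (2024). Inference in a stationary/nonstationary autoregressive time-varying-parameter model. arXiv:2411.00358.

Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. \emph{Annals of Applied Probability} 18, 1848--1869.

Berk, K. N. (1973). A central limit theorem for $m$-dependent random variables with unbounded $m$. \emph{Annals of Probability} 1, 352--354.

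Fernandes, M., Guerre, E. and Horta, E. (2021). Smoothing quantile regressions. \emph{Journal of Business \& Economic Statistics} 39, 338--357.

Freedman, D. A. (1975). On tail probabilities for martingales. \emph{Annals of Probability} 3, 100--118.

Gao, J., Liu, F. and Peng, B. (2026). Time-varying quantile VAR models: Estimation and inference. arXiv:2610.36634.

Gao, J., Peng, B. and Yan, Y. (2025). Time-varying vector error-correction models: Estimation and inference. \emph{Journal of Econometrics} 251, 106035.

Ghai, U., Lee, H., Singh, K., Zhang, C. and Zhang, Y. (2020). No-regret prediction in marginally stable systems. \emph{Conference on Learning Theory}; arXiv:2002.02064.

He, X., Pan, X., Tan, K. M. and Zhou, W.-X. (2023). Smoothed quantile regression with large-scale inference. \emph{Journal of Econometrics} 232, 367--388.

Juditsky, A. and Nemirovski, A. (2009). Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities. \emph{Applied and Computational Harmonic Analysis} 27, 157--179.

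Kiefer, J. (1967). On Bahadur's representation of sample quantiles. \emph{Annals of Mathematical Statistics} 38, 1323--1342.

Koenker, R. and Xiao, Z. (2004). Unit root quantile autoregression inference. \emph{Journal of the American Statistical Association} 99, 775--787.

Lai, T. L. and Wei, C. Z. (1983). Asymptotic properties of general autoregressive models and strong consistency of least-squares estimates of their parameters. \emph{Journal of Multivariate Analysis} 13, 1--23.

Lee, J. H. (2016). Predictive quantile regression with persistent covariates: IVX-QR approach. \emph{Journal of Econometrics} 192, 105--118.

Ling, S. and McAleer, M. (2004). Regression quantiles for unstable autoregressive models. \emph{Journal of Multivariate Analysis} 89, 304--328.

Liu, M. and Zhou, Z. (2023). Self-convolved bootstrap for M-regression under complex temporal dynamics. arXiv:2310.11724.

Montiel Olea, J. L. and Plagborg-M{\o}ller, M. (2021). Local projection inference is simpler and more robust than you think. \emph{Econometrica} 89, 1789--1823.

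Ostrovskii, D. M. (2024). Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383.

Phillips, P. C. B., Li, D. and Gao, J. (2017). Estimating smooth structural change in cointegration models. \emph{Journal of Econometrics} 196, 180--195.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. \emph{Econometric Theory} 7, 186--199.

Simchowitz, M., Mania, H., Tu, S., Jordan, M. I. and Recht, B. (2018). Learning without mixing: Towards a sharp analysis of linear system identification. \emph{Conference on Learning Theory}.

Toda, H. Y. and Yamamoto, T. (1995). Statistical inference in vector autoregressions with possibly integrated processes. \emph{Journal of Econometrics} 66, 225--250.

Wu, W. and Zhou, Z. (2018). Gradient-based structural change detection for nonstationary time series M-estimation. \emph{Annals of Statistics} 46, 1197--1224.

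Wu, W. B. (2007). M-estimation of linear models with dependent errors. \emph{Annals of Statistics} 35, 495--521.

Zhou, Z. and Wu, W. B. (2009). Local linear quantile estimation for nonstationary time series. \emph{Annals of Statistics} 37, 2696--2729.
\par}

\end{document}
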